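\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\True}{\mathit{True}}
\newcommand{\False}{\mathit{False}}
\newcommand{\dD}{\mathcal{D}}
\newcommand{\lL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the Hardness of PAC Learning Networks\\
from Majority Dynamics: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under majority dynamics, an agent switches opinion when more than half of
its influencers disagree with it. Chistikov, Estrada, Paterson and Turrini
proved that finding influencers consistent with observed updates is as hard
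as Hitting Set, and hence that the network cannot be efficiently PAC learned
unless $\NP=\RP$. We give a simpler proof, with fewer agents and fewer
examples. Two opposite examples in which the agent keeps its opinion force a
tie. The tie enforces the budget, and each remaining example then says
exactly that one set is hit. No agent has to be forced into the solution.
Together with a theorem of Feige, the same sample also gives hardness for
the fixed error $\varepsilon=1/10$.
\end{abstract}

\noindent\textbf{Keywords:} Social Networks, PAC Learning, Majority Dynamics,
Hitting Set

\section{Introduction}

It is often easier to see what people think than to see whom they listen to.
Models of opinion diffusion, however, take the graph of influence as their
input. This raises the question of whether the graph can be recovered, at
least approximately, by watching opinions change.

Chistikov, Estrada, Paterson and Turrini~\cite{CEPT} posed this question in
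the probably approximately correct (PAC) model. Their main theorem gives a
negative answer for agents who follow the majority of their influencers. Its
proof encodes Hitting Set in a sample of opinion updates. In this note, we
show that most of the encoding can be dropped.

\subsection{Our Contribution}

We reprove both the reduction \cite[Theorem~5]{CEPT} and its consequence for
PAC learning \cite[Theorem~6]{CEPT}, as Theorems~\ref{thm:reduction}
and~\ref{thm:pac}. The only outside fact used in these proofs is that Hitting
Set is $\NP$-complete.

For a budget $d$, the proof in~\cite{CEPT} uses $d+1$ auxiliary agents and
$d+2$ auxiliary examples. It shows that every auxiliary agent is forced into
the solution, deduces the size of the rest of the solution, and only then
checks that the sets are hit. All of its examples are changes of opinion, so
all of its constraints are strict inequalities.

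Our observation is that the model also supplies weak inequalities, because an
agent facing a tie stays put. Two opposite weak inequalities make an
equation, and one equation is all that the reduction needs. We use $d$
auxiliary agents and two auxiliary examples, and a single calculation
describes all the solutions.

\subsection{Related Literature}

Two lines of work are relevant: the hardness of proper learning, and voting
on binary issues. In the first, Pitt and Valiant~\cite{PV} proved that
Boolean threshold functions are not properly learnable unless $\NP=\RP$. Our
passage from consistency to PAC learning is their standard argument, which is
also used in~\cite{CEPT}. The reduction in~\cite{CEPT} adapts one by
Rudoy~\cite{Rudoy}. We keep its idea of placing a block of auxiliary agents
next to the elements of the Hitting Set instance.

In the second, one looks for a set of proposals of which every voter supports
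a strict majority. This is our consistency problem for samples in which the
opinion always changes. Alon, Bredereck, Chen, Kratsch, Niedermeier and
Woeginger~\cite{Alon} proved it $\NP$-complete. Their reduction from Hitting
Set is the simplest earlier one that we know, and it is the closest to
ours.\footnote{We describe the gadgets of~\cite{Alon} and~\cite{Lu} from
memory. We know~\cite{Rudoy} through the account in~\cite{CEPT}, and we have
not examined the appendix of~\cite{BCW}. No proof below depends on these
sources.} It has $d$ dummy proposals, one special proposal and two auxiliary
voters, and one must first argue that the special proposal belongs to every
solution. Our sample is theirs with the special proposal deleted and the two
auxiliary constraints made weak. This removes one of their two gadgets,
together with the forcing step. We reproduce their construction in
Proposition~\ref{prop:always} for comparison.

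Pairs of opposite constraints have been used before as well. Lu, Zhang,
Rabinovich, Obraztsova and Vorobeychik~\cite{Lu} use such a pair as the first
of several blocks of voters in a Hitting Set reduction for issue selection.
Constantinescu and Wattenhofer~\cite{CW} use nearly opposite pairs in a
longer reduction from Independent Set, and Baharav, Constantinescu and
Wattenhofer~\cite[Appendix~A]{BCW} give a simplified hardness proof for
unanimous strict approval. What we add is that, when weak and strict
constraints can be mixed, one opposite pair suffices on its own.

\subsection{Paper Structure}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hardness} contains
the complete proof of the hardness theorem. Section~\ref{sec:extensions}
states two extensions, which are proved in Appendix~\ref{app:proofs}, and
Section~\ref{sec:discussion} concludes.

\section{Mathematical Preliminaries}
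\label{sec:prelim}

\subsection{Social Networks}

We work in the model of~\cite{CEPT}. A network consists of a target agent $i$
and a set $N$ of $n$ other agents, each holding one of two opinions. An
unknown set $G_i\subseteq N$ influences $i$. A \emph{labelling} records which
agents currently disagree with $i$, so we identify it with the set
$D\subseteq N$ of those agents. The \emph{margin} of $D$ on a set
$F\subseteq N$ is
\[
  \mu_F(D):=|F\cap D|-|F\setminus D|.
\]
The \emph{majority protocol} $f^+(D,F)$ is $\True$ if $\mu_F(D)>0$ and
$\False$ otherwise. Agent $i$ changes opinion exactly when $f^+(D,G_i)$ is
$\True$. In particular, a tie produces no change.

\begin{definition}
An \emph{example} is a pair $(D,y)$ with $D\subseteq N$ and
$y\in\{\True,\False\}$, and a \emph{sample} is a list of examples. A set
$F\subseteq N$ \emph{fits} $(D,y)$ if $f^+(D,F)=y$. It is a \emph{feasible
influencer set} for a sample if it fits every example in it.
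\end{definition}

\subsection{PAC Learning}

For a distribution $\dD$ on labellings, the oracle $\mathrm{Ex}(G_i,\dD)$
draws $D\sim\dD$ and returns $(D,f^+(D,G_i))$. The \emph{error} of a set $F$
is the probability that it does not fit the returned example.

\begin{definition}
\label{def:learner}
An \emph{efficient learner} is a randomised algorithm $\lL$ with the
following guarantee for all $N$, $G_i\subseteq N$, $\dD$ and
$0<\varepsilon<1$. Given $N$, $\varepsilon$ and access to
$\mathrm{Ex}(G_i,\dD)$, it runs in time polynomial in $n$ and
$1/\varepsilon$, and with probability at least $1/2$ it outputs a set
$F\subseteq N$ of error at most $\varepsilon$.
\end{definition}

A decision problem is in $\RP$ if some randomised polynomial-time algorithm
rejects every no-instance and accepts every yes-instance with probability at
least $1/2$. Since $\RP\subseteq\NP$, placing an $\NP$-complete problem in
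$\RP$ proves that $\NP=\RP$.

\section{Hardness of Learning Under Majority Dynamics}
\label{sec:hardness}

We reduce from the following $\NP$-complete problem~\cite{Karp}.

\begin{definition}[Hitting Set problem]
The input consists of subsets $S_1,\dots,S_m$ of a finite set $U$ and a
budget $d$ with $1\le d\le |U|$. The task is to find, if there is one, a set
$C\subseteq U$ with $|C|\le d$ that meets every $S_k$.
\end{definition}

Asking for $|C|=d$ gives the same problem, since a hitting set can always be
enlarged. Budgets above $|U|$ are trivial.

\begin{theorem}
\label{thm:reduction}
The Hitting Set problem for $S_1,\dots,S_m\subseteq U$ with budget $d$
reduces in polynomial time to finding a feasible influencer set for $m+2$
examples of majority dynamics in a network with $n+1$ agents, where
$n=|U|+d$. In particular, deciding whether a sample has a feasible influencer
set is $\NP$-complete.
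\end{theorem}

\begin{proof}
Let $N:=U\cup A$, where $A$ is a set of $d$ new agents, and take the sample
\begin{equation}
\label{eq:sample}
  (A,\False),\qquad (U,\False),\qquad
  (A\cup S_k,\True)\quad\text{for } k=1,\dots,m.
\end{equation}
The first two examples say that $|F\cap A|\le|F\cap U|$ and
$|F\cap U|\le|F\cap A|$. So $F$ fits both if and only if
$|F\cap A|=|F\cap U|$. For such an $F$,
\begin{equation}
\label{eq:margin}
  \mu_F(A\cup S_k)=|F\cap A|-|F\cap U|+2\,|F\cap S_k|=2\,|F\cap S_k|,
\end{equation}
which is positive if and only if $F$ meets $S_k$.

Hence the feasible sets are exactly the sets consisting of a hitting set
$C\subseteq U$ and $|C|$ agents of $A$. As $|A|=d$, one exists if and only if
some hitting set has size at most $d$, and any feasible $F$ yields the
solution $F\cap U$. Finally, feasibility can be checked in polynomial time,
which gives membership in $\NP$.
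\end{proof}

\begin{figure}[ht]
\centering
$\begin{array}{l|cc|ccccc|c|c}
 D & a_1&a_2&s_1&s_2&s_3&s_4&s_5& y&\mu_F(D)\\ \hline
 A         &+&+&-&-&-&-&-&\False&0\\
 U         &-&-&+&+&+&+&+&\False&0\\ \hline
 A\cup S_1 &+&+&-&+&+&+&+&\True&2\\
 A\cup S_2 &+&+&+&-&-&+&-&\True&2\\
 A\cup S_3 &+&+&+&-&-&-&+&\True&2\\
 A\cup S_4 &+&+&-&+&-&-&-&\True&2
\end{array}$
\caption{The sample~\eqref{eq:sample} for the instance illustrated
in~\cite{CEPT}: $d=2$, $S_1=\{s_2,s_3,s_4,s_5\}$, $S_2=\{s_1,s_4\}$,
$S_3=\{s_1,s_5\}$ and $S_4=\{s_2\}$. A plus sign marks an agent who disagrees
with $i$. The margins are those of $F=\{a_1,a_2,s_1,s_2\}$.}
\end{figure}

\begin{remark}
Theorem~5 of~\cite{CEPT} is stated with $n=|\bigcup_k S_k|+d+1$ and $m+d+2$
examples. To obtain exactly these numbers, let $U$ consist of $\bigcup_k S_k$
and one element lying in no set, and list one example $d$ more times.
\end{remark}

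To pass to PAC learning, we run the learner on our sample and demand an error
too small to allow a single mistake. Theorem~6 of~\cite{CEPT} also assumes
that the learner is a consistent hypothesis finder. That assumption is not
needed.

\begin{theorem}
\label{thm:pac}
If majority dynamics have an efficient learner $\lL$, then $\NP=\RP$.
\end{theorem}

\begin{proof}
Given a Hitting Set instance, build the sample~\eqref{eq:sample}. Repeat an
example until the length $r$ of the list is a power of two with $r<2(m+2)$,
so that fair coins can select a uniform entry. Run $\lL$ with
$\varepsilon=1/(2r)$, answer each oracle call with an independent uniform
entry, and stop $\lL$ if it exceeds its time bound. Accept if and only if it
outputs a feasible set. This takes polynomial time.

On a no-instance there is no feasible set, so we reject. On a yes-instance,
let $G_i$ be a feasible set. Our answers are then distributed as those of
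$\mathrm{Ex}(G_i,\dD)$, where $\dD$ is the distribution of the labelling of a
uniform entry. A set that fails any example has error at least
$1/r>\varepsilon$, so $\lL$ outputs a feasible set with probability at least
$1/2$. Thus Hitting Set is in $\RP$.
\end{proof}

\begin{cor}
Unless $\NP=\RP$, the influencer set of an agent under majority dynamics
cannot be PAC learned in polynomial time.
\end{cor}

\section{Two Extensions}
\label{sec:extensions}

Neither result in this section is needed for the theorems above. The first
recovers a feature of the proof in~\cite{CEPT} that is not part of its
statement: every example there is a change of opinion. Two opposite
labellings cannot both cause a change, since their margins sum to zero. One
extra agent repairs this, and the result is the construction of Alon
et al.~\cite{Alon}.

\begin{proposition}
\label{prop:always}
With $n=|U|+d+1$, Theorem~\ref{thm:reduction} holds for samples in which
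every example is labelled $\True$.
\end{proposition}

The second removes the need for a small error. Our sample has only two
auxiliary examples, so each can be given constant probability. This lets us
apply Feige's hardness theorem for maximum coverage.

\begin{proposition}
\label{prop:constant}
If some algorithm meets the guarantee of Definition~\ref{def:learner} for the
single value $\varepsilon=1/10$, then $\NP=\RP$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

We reduced Hitting Set to learning from majority dynamics using one tie. The
tie does two jobs: it bounds the number of chosen elements by $|A|$, and it
cancels every term of the margin~\eqref{eq:margin} except the one that counts
hits.

As in~\cite{CEPT}, the hardness concerns learners that must output an
influencer set. Majority rules are halfspaces, so a learner allowed real
weights can predict the updates by linear programming. We have not optimised
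the constant in Proposition~\ref{prop:constant}, and we do not know whether
it can be brought arbitrarily close to $1/2$.

\appendix
\section{Full Proofs of the Extensions}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:always}]
Add an agent $z$ to $N$, and replace the first two examples
of~\eqref{eq:sample} by $(A\cup\{z\},\True)$ and $(U\cup\{z\},\True)$. Write
$t:=|F\cap A|-|F\cap U|$ and $\zeta:=|F\cap\{z\}|$. The two new margins are
$\zeta+t$ and $\zeta-t$. Both are positive if and only if $\zeta=1$ and
$t=0$. In that case $\mu_F(A\cup S_k)=2\,|F\cap S_k|-1$, which is positive if
and only if $F$ meets $S_k$. So the feasible sets are those of
Theorem~\ref{thm:reduction} with $z$ added.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
We use Feige's theorem \cite[Theorem~5.3 and its proof]{Feige}, with the
roles of elements and sets exchanged. For every $\eta>0$, it is $\NP$-hard
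under many-one reductions to distinguish Hitting Set instances in which some
$d$ elements meet all $m$ sets from those in which no $d$ elements meet more
than $(1-1/e+\eta)m$ sets. As $1/e>1/3$, we can choose $\eta$ so that, in a
no-instance, every set of at most $d$ elements misses at least $m/3$ sets.

List each of the first two examples of~\eqref{eq:sample} $m$ times and each
other example three times. Pad these $5m$ entries by repetition to a length
$r<10m$ that is a power of two. Run the learner on this list as in the proof
of Theorem~\ref{thm:pac}, now with $\varepsilon=1/10$. Accept if and only if
it outputs a set $F$ that fails fewer than $m$ entries.

On a yes-instance the oracle is simulated exactly, so with probability at
least $1/2$ the output fails at most $r/10<m$ entries. Conversely, suppose
that $F$ fails fewer than $m$ entries. Then it fits the first two examples,
so $|F\cap U|=|F\cap A|\le d$. By~\eqref{eq:margin}, each set missed by $F$
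accounts for at least three failed entries, so $F\cap U$ misses fewer than
$m/3$ sets. Hence we never accept a no-instance, and $\NP\subseteq\RP$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{CEPT}
D.~Chistikov, L.~Estrada, M.~Paterson and P.~Turrini.
On the limits of PAC learning of networks from opinion dynamics.
arXiv:2605.15033, 2026.

\bibitem{PV}
L.~Pitt and L.~G. Valiant.
Computational limitations on learning from examples.
\emph{Journal of the ACM} 35(4):965--984, 1988.

\bibitem{Rudoy}
M.~Rudoy. An $\NP$-hardness reduction, 2017. Cited as reference~38
of~\cite{CEPT}.

\bibitem{Alon}
N.~Alon, R.~Bredereck, J.~Chen, S.~Kratsch, R.~Niedermeier and
G.~J. Woeginger.
How to put through your agenda in collective binary decisions.
\emph{ACM Transactions on Economics and Computation} 4(1),
doi:10.1145/2837467. Conference version in ADT 2013.

\bibitem{Lu}
J.~Lu, D.~K. Zhang, Z.~Rabinovich, S.~Obraztsova and Y.~Vorobeychik.
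Manipulating elections by selecting issues.
arXiv:1911.12472, 2019.

\bibitem{CW}
A.~Constantinescu and R.~Wattenhofer.
Computing the best policy that survives a vote.
In \emph{AAMAS 2023}. arXiv:2303.00660.

\bibitem{BCW}
C.~Baharav, A.~Constantinescu and R.~Wattenhofer.
Condorcet winners and Anscombe's paradox under weighted binary voting.
arXiv:2502.14639, 2025.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM} 45(4):634--652, 1998.

\end{thebibliography}

\end{document}
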